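\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\xc}{\check{\mathbf x}}
\newcommand{\yc}{\check{\mathbf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Penalty-Based\\ Decentralized Bilevel Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
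\maketitle

\begin{abstract}
Bilevel problems whose data are spread over a network can be solved by agents that exchange only vectors. One method of this kind is DAGM, for which Nazari, Mousavi, Tarzanagh and Michailidis state strongly convex, convex and non-convex convergence bounds. This paper gives a short, self-contained analysis of all three cases. One elementary estimate for a linear system controls the smoothness of the penalized problem and its distance from the original problem. The average of the outer iterates is then an ordinary inexact gradient method. The original statements cannot be proved word for word: their factor $1/n$ in the number of agents is false, and the hypotheses of the strongly convex case contradict each other. We identify the necessary repairs and support them with examples. After these repairs, we recover all three bounds up to constants, for the same algorithm and with a smaller penalty error.
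\end{abstract}

\section{Introduction}

In hyperparameter tuning, meta-learning and leader--follower games, an outer objective is evaluated at the solution of an inner problem. When both objectives are averages over the agents of a network without a server, the gradient of the outer objective involves the inverse of an average Hessian. No agent holds this matrix, and it is expensive to transmit.

The Decentralized Alternating Gradient Method (DAGM) of Nazari et al.~\cite{N} avoids transmitting it. The method replaces the consensus constraints by quadratic penalties and inverts the resulting sparse Hessian by a truncated series. The main result of \cite{N} is a convergence bound in each of three convexity settings. Its proof follows the doubly penalized objective, runs a separate error analysis for each setting, and uses more than a dozen auxiliary lemmas.

This paper gives a shorter argument. Its contributions are the following.
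\begin{itemize}[leftmargin=*]
\item \textbf{One Estimate for the Inner Penalty:} Lemma~\ref{lem:T} bounds the solution of one linear system. It gives the smoothness of the penalized hyper-gradient and the penalty error in both value and gradient.
\item \textbf{One Error Bound for Three Settings:} Averaging over the agents removes the outer penalty. Bounded directions make the outer steps short, so the inner error can be bounded once, with no reference to the progress of the outer loop. Each theorem then takes one paragraph.
\item \textbf{Corrected Statements:} We recover the three bounds of \cite{N} after the repairs listed in Section~\ref{sec:compare}. We also recover the dependence on the accuracy and the spectral gap in its convex and non-convex iteration counts. We do \emph{not} obtain its factor $1/n$ or its logarithmic count in the strongly convex case. Section~\ref{sec:ex} shows why these two claims fail.
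\end{itemize}

\noindent\textbf{Organization:} Earlier work is reviewed in Section~\ref{sec:rel}. Sections~\ref{sec:prob} and~\ref{sec:alg} recall the problem and the algorithm. The theorems are in Section~\ref{sec:conv}, the counterexamples in Section~\ref{sec:ex}, and closing remarks in Section~\ref{sec:end}. The supplement contains all proofs.

\smallskip
\noindent\textbf{Notation.} Bold letters denote stacks $\bu=[u_1;\dots;u_n]$, with mean $\bar u=\frac1n\sum_iu_i$. On stacks we always use the \emph{averaged} inner product $\ip{\bu}{\bv}=\frac1n\sum_iu_i^\top v_i$, together with its norm and its gradients. This scaling does not affect operator norms or the order $\preceq$. A vector $u$ is identified with the stack $[u;\dots;u]$, which has the same norm. The map $\bu\mapsto\bar u$ is then an orthogonal projection. An $n\times n$ matrix $W$ acts on stacks as $W\otimes I$.

\section{Related Work}\label{sec:rel}

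\textbf{Bilevel Optimization.} Ghadimi and Wang~\cite{GW} treat centralized bilevel programming as inexact gradient descent in the same three settings. Lemma~\ref{lem:smooth} carries their Lemma~2.2 over to stacks. A warm-start recursion like that of Lemma~\ref{lem:track} is used by Ji, Yang and Liang~\cite{JYL} and in \cite{N}.

\smallskip
\noindent\textbf{Decentralized Gradient Descent.} Our consensus bound and our convex argument follow Nedi\'c and Ozdaglar~\cite{NO}. Yuan, Ling and Yin~\cite{YLY} view the network average as an inexact gradient iteration and show that the bias is of the order of the step size. Larsson and Michelusi~\cite{LM} derive the contraction and the bias from mean Hessians, and we use their approach for the inner loop. Versini, Mangold and Dieuleveut~\cite{VMD} expand the bias using the pseudo-inverse of $I-W$. Lemma~\ref{lem:T}(c) is a linear version of these bias estimates, and Lemma~\ref{lem:T}(b) is the classical diagonal dominance argument~\cite{V}. The Hessian splitting and its rate are due to Mokhtari, Ling and Ribeiro~\cite{MLR}.

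\smallskip
\noindent\textbf{Bilevel Optimization over Decentralized Networks.} Chen, Huang and Ma~\cite{CHM} apply an inexact descent inequality to the average iterate of a method that transmits matrices. We use the same kind of inequality. Single-loop methods are analyzed in \cite{DMYY,KZLHY,YDMWY}. Those results concern other algorithms, and we know of no analysis of DAGM besides \cite{N}.

The individual tools are therefore known. Our contribution is to reduce the analysis of DAGM to them, in particular by applying the same bias estimate to the inner solution and to the linear system in the hyper-gradient.

\section{Penalty-Based Decentralized Bilevel Optimization}\label{sec:prob}

Agent $i$ of a connected network holds $f_i,g_i:\R^{d_1}\times\R^{d_2}\to\R$. The $n$ agents seek to solve
\begin{equation}\label{eq:prob}
\min_x\ \Phi(x):=\frac1n\sum_{i=1}^nf_i(x,y^*(x)),\qquad
y^*(x):=\operatorname*{arg\,min}_y\ \frac1n\sum_{i=1}^ng_i(x,y).
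\end{equation}
As in \cite{N}, a minimizer $x^*$ is assumed to exist. We write $\Phi^*=\Phi(x^*)$.

\begin{assumption}[Mixing matrix]\label{as:W}
The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic. Its off-diagonal entries vanish outside the edges of the network, $\operatorname{null}(I-W)=\operatorname{span}\{1_n\}$, and $0<\theta\le w_{ii}\le\Theta<1$.
\end{assumption}

It follows that $\sigma:=\|W-\frac1n1_n1_n^\top\|<1$. The least eigenvalue $\lambda_n$ of $W$ satisfies $1+\lambda_n\ge1-\sigma$.

\begin{assumption}[Objectives]\label{as:f}
Each $f_i$ is $C^1$, each $g_i$ is $C^2$, and the following hold.
\begin{enumerate}[label=\textbf{B\arabic*.},nosep]
\item The maps $\nabla_xf_i,\nabla_yf_i,\nabla^2_{xy}g_i,\nabla^2_yg_i$ are Lipschitz in $y$, with constants $L_{f_x},L_{f_y},L_{g_{xy}},L_{g_{yy}}$.
\item The same maps are Lipschitz in $x$, with constants $\tilde L_{f_x},\tilde L_{f_y},\tilde L_{g_{xy}},\tilde L_{g_{yy}}$.
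\item $\|\nabla_xf_i\|\le C_{f_x}$ and $\|\nabla_yf_i\|\le C_{f_y}$.
\item $\|\nabla^2_{xy}g_i\|\le C_{g_{xy}}$.
\item $\mu_gI\preceq\nabla_y^2g_i\preceq L_gI$, where $\mu_g>0$.
\end{enumerate}
\end{assumption}

We use the following constants, none of which depends on the network or the step sizes:
\begin{gather*}
\varrho:=\frac{C_{g_{xy}}}{\mu_g},\qquad \eta:=\varrho C_{f_y},\qquad G:=C_{f_x}+\eta,\qquad \kappa:=1+\frac{L_g}{\mu_g},\\
C:=L_{f_x}+\varrho L_{f_y}+\frac{C_{f_y}}{\mu_g}\big(L_{g_{xy}}+\varrho L_{g_{yy}}\big),\qquad L:=\tilde C+\varrho C.
\end{gather*}
Here $\tilde C$ is defined like $C$, with the constants of B2 in place of those of B1. For step sizes $\alpha,\beta>0$, the two small quantities of the analysis are
\[
r:=\frac{\alpha G}{1-\sigma},\qquad \omega:=\frac{\kappa\beta}{1-\sigma}.
\]

\subsection{The Concatenated Problem and its Properties}

Let $\nabla_x\f$, $\nabla_y\f$ and $\nabla_y\g$ be the stacks of local gradients at the points $(x_i,y_i)$. Let $A$ and $J$ be the block diagonal matrices with blocks $\nabla_y^2g_i(x_i,y_i)$ and $\nabla^2_{xy}g_i(x_i,y_i)$. The penalized inner solution $\yc(\x)$ minimizes the strongly convex function $\frac1{2\beta}\ip{\y}{(I-W)\y}+\frac1n\sum_ig_i(x_i,y_i)$. Equivalently,
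\begin{equation}\label{eq:opt}
\beta^{-1}(I-W)\yc(\x)+\nabla_y\g(\x,\yc(\x))=0.
\end{equation}
The penalized outer objective of \cite{N}, divided by $n$, is
\[
F(\x):=\frac1{2\alpha}\ip{\x}{(I-W)\x}+\Psi(\x),\qquad\text{where}\quad
\Psi(\x):=\frac1n\sum_{i=1}^nf_i(x_i,\check y_i(\x)).
\]
Following \cite{N}, we assume that $F$ has a minimizer $\xc$. We write $\phi(x):=\Psi([x;\dots;x])$ for the restriction of $\Psi$ to consensus. Its gradient is the mean of the blocks of $\nabla\Psi$.

The derivative of \eqref{eq:opt} in $\y$ is the matrix $T$ of the next lemma.

\begin{lm}[Key Estimate]\label{lem:T}
Let $A$ be any symmetric block diagonal matrix with $\mu_gI\preceq A\preceq L_gI$, and let $T:=A+\beta^{-1}(I-W)$. If $T\bv=\p$, then
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $\|\bv\|\le\|\p\|/\mu_g$;
\item $\max_i\|v_i\|\le\max_i\|p_i\|/\mu_g$;
\item $\|\bv\|\le\omega\|\p\|$ whenever $\bar p=0$.
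\end{enumerate}
\end{lm}

By the implicit function theorem, $\yc$ has Jacobian $-T^{-1}J^\top$. Hence $\yc$ is $\varrho$-Lipschitz, and the chain rule gives
\begin{equation}\label{eq:Z}
\nabla\Psi(\x)=Z(\x,\yc(\x)),\qquad\text{where}\quad Z(\x,\y):=\nabla_x\f-JT^{-1}\nabla_y\f.
\end{equation}
In particular, $\|\nabla\Psi\|\le G$ under B3.

\section{DAGM Algorithm}\label{sec:alg}

\subsection{Hessian Splitting}

Write $\beta T=D-B$, where
\[
E:=2(I-\operatorname{diag}W),\qquad D:=E+\beta A,\qquad B:=E-(I-W).
\]
The subroutine DIHGP of \cite{N} starts from $\mathbf h_0=-D^{-1}\p$ and performs $U$ updates $\mathbf h_{j+1}=D^{-1}(B\mathbf h_j-\p)$. Each update needs one exchange of vectors between neighbors. The output satisfies $-\beta\mathbf h_U=Q_U\p$, where
\[
Q_U:=\beta D^{-1/2}\sum_{j=0}^UX^jD^{-1/2},\qquad X:=D^{-1/2}BD^{-1/2}.
\]
The following lemma restates \cite[Propositions 2 and 3]{MLR}. We include a proof in the supplement.

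\begin{lm}\label{lem:Q}
Let $\rho:=\frac{2(1-\theta)}{2(1-\theta)+\beta\mu_g}$. Then $\|Q_U\|\le1/\mu_g$ and $\|T^{-1}-Q_U\|\le\rho^{U+1}/\mu_g$.
\end{lm}

\subsection{The Structure of the Iteration}

As in \cite{N}, start from $\x_0=0$ and an arbitrary inner point, which we call $\y_{-1}$. For $k=0,\dots,K-1$, DAGM takes three steps.
\begin{enumerate}[nosep]
\item Starting at $\y_{k-1}$, apply the map $\y\mapsto W\y-\beta\nabla_y\g(\x_k,\y)$ a total of $M_k$ times to obtain $\y_k$.
\item Compute $\z_k:=\nabla_x\f-JQ_{U_k}\nabla_y\f$, with every term evaluated at $(\x_k,\y_k)$.
\item Set $\x_{k+1}:=W\x_k-\alpha\z_k$.
\end{enumerate}
Since $W$ preserves means,
\begin{equation}\label{eq:mean}
\bar x_{k+1}=\bar x_k-\alpha\bar z_k.
\end{equation}
We measure the accuracy of the two subroutines by
\[
q:=\max_{k<K}\gamma^{M_k}\quad\text{with}\quad\gamma:=\max\{1-\beta\mu_g,\ \beta L_g-\lambda_n\},\qquad\text{and}\qquad t_k:=\eta\rho^{U_k+1}.
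\]

\section{Convergence Analysis}\label{sec:conv}

Throughout, Assumptions~\ref{as:W} and~\ref{as:f} hold, and the inner loop is stable and at least halves its error:
\begin{equation}\label{eq:inner}
\beta L_g<1+\lambda_n,\qquad q\le\tfrac12.
\end{equation}
For example, it suffices that $\beta\le(1+\lambda_n)/(\mu_g+L_g)$ and $M_k\ge1/(\beta\mu_g)$.

Let $\zeta(x):=\|\nabla_y\g(x,y^*(x))\|$ be the heterogeneity of the inner objectives at $x$. With $\mathcal X$ the convex hull of $x^*,\bar x_0,\dots,\bar x_K$, put
\[
\zeta_K:=\max_{\mathcal X}\zeta,\qquad \Delta:=\phi(0)-\min_{\mathcal X}\phi,\qquad P:=C\|\y_{-1}-\yc(0)\|.
\]
Since $F=\phi$ at consensus, $0\le\Delta\le F(0)-F(\xc)$. We do not assume that $\zeta$ is bounded. The constants hidden in the corollaries depend only on the objectives and the initial point.

A strongly convex function cannot have a bounded gradient on the whole space. In the first theorem we therefore weaken the first bound of B3 to
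\begin{equation}\label{eq:local}
\|\nabla_x\f(\x_k,\y_k)\|\le C_{f_x}\qquad(0\le k<K).
\end{equation}

\begin{thm}[\textbf{Strongly Convex}]\label{thm:sc}
Let $\Psi$, or just $\phi$, be $\mu_f$-strongly convex, with B3 weakened to \eqref{eq:local}. If $\alpha\mu_f\le1$, $0\le\nu\le\min\{\alpha\mu_f,\frac12\}$ and $t_k^2\le(1-\nu)^{k+1}/K$, then
\[
\Phi(\bar x_K)-\Phi^*\le(1-\nu)^K\Big(\Delta+\frac{3\alpha}2(1+P^2)\Big)+\frac{14L^2r^2}{\mu_f}+2C_{f_y}\zeta_K\omega.
\]
\end{thm}

\begin{cor}\label{cor:sc}
Let $\Psi$ be $\mu_f$-strongly convex, with no bound assumed on $\nabla_xf_i$. For $0<\epsilon\le\frac12$, take $\alpha=\frac{(1-\sigma)\sqrt\epsilon}{L+\mu_f}$, $\beta=\frac{(1-\sigma)\epsilon}{\mu_g+L_g}$, $q\le\frac{\mu_f}{8L}$ and $\nu=\alpha\mu_f$ in Theorem~\ref{thm:sc}. Then accuracy $\epsilon$ is reached with $K=\OO\big(\epsilon^{-1/2}\log(1/\epsilon)/(1-\sigma)\big)$.
\end{cor}

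\begin{thm}[\textbf{Convex}]\label{thm:c}
Let $\Psi$ be convex, $R\ge\min\{\|\xc\|,\|x^*\|\}$ and $\tau:=2+P$. If $t_k\le1/K$ and $q\le1/(4KLr)$, then $\hat x_K:=\frac1K\sum_{k=1}^K\bar x_k$ satisfies
\[
\Phi(\hat x_K)-\Phi^*\le\frac1K\Big(\frac{R^2}{2\alpha}+\tau R\Big)+(5G+\tau)r+2C_{f_y}\zeta_K\omega.
\]
\end{thm}

\begin{cor}\label{cor:c}
Take $\alpha=\sqrt{(1-\sigma)/K}$ and $\beta\le\frac{1-\sigma}{(\mu_g+L_g)K}$ in Theorem~\ref{thm:c}. Then accuracy $\epsilon$ is reached with $K=\OO\big(\epsilon^{-2}/(1-\sigma)\big)$.
\end{cor}

\begin{thm}[\textbf{Non-convex}]\label{thm:nc}
If $t_k^2\le1/K$, then
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(\bar x_k)\|^2\le\frac{4\Delta}{\alpha K}+\frac{6+2P^2}K+56L^2r^2+2\big(C\zeta_K+\kappa C_{g_{xy}}C_{f_y}\big)^2\omega^2.
\]
\end{thm}

\begin{cor}\label{cor:nc}
Take $\beta\le\frac{1-\sigma}{(\mu_g+L_g)K}$ in Theorem~\ref{thm:nc}. For $\alpha=1/\sqrt K$, accuracy $\epsilon$ is reached with $K=\OO\big(\epsilon^{-2}+\epsilon^{-1}/(1-\sigma)^2\big)$. For $\alpha=((1-\sigma)^2/K)^{1/3}$, it is reached with $K=\OO\big(\epsilon^{-3/2}/(1-\sigma)\big)$.
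\end{cor}

\subsection{Comparison with the Original Statements}\label{sec:compare}

\textbf{Repairs.} Our statements differ from those of \cite[Section 5]{N} in five ways.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is no overall factor $1/n$, because Example~\ref{ex:n} refutes it. It survives as a normalization of sums over the agents. In terms of the quantities $D_F$ and $P_0$ of \cite{N}, we have $\Delta\le D_F/n$ and $P^2=C^2P_0/n$. Likewise, our $R^2$ may be taken to be theirs divided by $n$.
\item Convexity refers to the composite function $\Psi$. This is the property used in the proofs of \cite{N}, although the statements there mention only the $f_i$. Convexity of the $f_i$ is not enough (Example~\ref{ex:cos}).
\item The printed strongly convex theorem assumes both strong convexity and B3, so it applies to no problem. Condition \eqref{eq:local} removes the contradiction, and Corollary~\ref{cor:sc} does not assume even that.
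\item The printed bound on $\beta$ allows a divergent inner loop (Example~\ref{ex:beta}), so we require \eqref{eq:inner}. All three proofs in \cite{N} also require the inner error to be halved. The printed series rate $2(1-\theta)/(2(1-\Theta)+\beta\mu_g)$ exceeds $1$ when $\beta\mu_g<2(\Theta-\theta)$, so we use the rate $\rho$ of \cite{MLR}.
\item B2 includes Lipschitz continuity of $\nabla_xf_i$ in $x$, and B4 is a norm bound. The smoothness proof in \cite{N} uses both.
\end{enumerate}

\noindent\textbf{Parameters.} Theorems~\ref{thm:c} and~\ref{thm:nc} hold for every $\alpha>0$. In the strongly convex case, \cite{N} takes $\alpha$ at most half the reciprocal of the smoothness constant, which gives $\alpha\mu_f\le\frac12$. Whenever the printed series rate is below $1$, the printed $\rho$ and $\eta$ are at least ours. The three choices of $U$ in \cite{N} then satisfy our conditions on $t_k$, with $\nu$ as in Table~\ref{tab}. For $\beta\le(1+\lambda_n)/(\mu_g+L_g)$, halving costs $M=\OO(1/\beta)$ inner steps. The extra condition in Theorem~\ref{thm:c} holds for $M\ge\log(4KLr)/(\beta\mu_g)$, which is within the $\OO(K\alpha/\beta)$ steps of \cite{N}.

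\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Setting & Bound of \cite{N}, without $1/n$ & This paper\\ \hline
Strongly convex & $(1-\nu_0)^K+a+(1+1/a)(b+\sqrt b)$ & $(1-\nu)^K+a^2+b$\\
Convex & $1/(\alpha K)+a+(1+1/a)(b+\sqrt b)$ & $1/(\alpha K)+a+b$\\
Non-convex & $1/(\alpha K)+a^2+b+\sqrt b$ & $1/(\alpha K)+a^2+b^2$\\ \hline
\end{tabular}
\caption{Orders of the bounds, with $a=\alpha/(1-\sigma)$ and $b=\beta/(1-\sigma)$. The rates are $\nu_0=\min\{\alpha\mu_f+\frac{1-\sigma}2,\beta b_g\}$ and $\nu=\min\{\alpha\mu_f,\beta b_g\}$, where $b_g\le2+\mu_g$ is a constant of \cite{N}.}\label{tab}
\end{table}

\noindent\textbf{Bounds.} Table~\ref{tab} treats the initial errors, the gradient bounds and the heterogeneity as constants on both sides. In \cite{N}, heterogeneity enters through a local Lipschitz constant $\hat L_g$ of the inner objective, applied along the iterates. Our $\zeta_K$ takes its place: any Euclidean Lipschitz constant of $\y\mapsto\sum_ig_i(x,y_i)$ near $y^*(x)$ is at least $\sqrt n\,\zeta(x)$.

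The step sizes allowed in \cite{N} are bounded, so $1/K=\OO(1/(\alpha K))$, $a^2=\OO(a)$ and $b^2=\OO(b)$. If $\beta b_g\le\alpha\mu_f$, then $\nu=\nu_0$. Otherwise the original bound contains the term $b/a>\mu_f/b_g$, which absorbs $(1-\nu)^K$. Thus each of our bounds implies the repaired bound of \cite{N}, up to a factor independent of $\alpha$, $\beta$ and $K$.

\section{Counterexamples}\label{sec:ex}

All four examples have $d_1=d_2=1$.

\begin{exmp}[The factor $1/n$]\label{ex:n}
Fix $\sigma\in(0,1)$, let $n$ be even, and take $W=\sigma I+\frac{1-\sigma}n1_n1_n^\top$ and $g_i=y^2/2$. Let $f_i=\sqrt{1+x^2}+x$ for $i\le n/2$, and $f_i=-x$ otherwise. Both assumptions hold, the $f_i$ and $\Psi$ are convex, and $\Phi(x)=\frac12\sqrt{1+x^2}$.

Since $J=0$, DAGM is exact gradient descent on $F$ with step $\alpha$. This function is strictly convex and $(1+\frac{1-\sigma}\alpha)$-smooth. With $a=\alpha/(1-\sigma)$, its gradient vanishes when $x_i=0$ for $i\le n/2$ and $x_i=2a$ otherwise. For $\alpha\le1$ the iterates converge to this point, so $\bar x_k\to a$. The errors in the convex and non-convex theorems therefore tend to
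\[
\tfrac12\big(\sqrt{1+a^2}-1\big)\qquad\text{and}\qquad\frac{a^2}{4(1+a^2)},
\]
which are positive and independent of $n$.

The step size limits of \cite{N} do not depend on $n$ here, so fix admissible $\alpha\le1$ and $\beta$. Its constant $\hat L_g$ can be taken to be $1$, because $\yc=y^*=0$. Its constant $\Lambda$ is at most $1/\beta$, because we can take $\theta=\Theta$. As $K\to\infty$, both printed bounds then tend to $\OO(1/n)$. They are therefore false for large $n$. The example also shows that the term $r^2$ in Theorem~\ref{thm:nc} has the right order.
\end{exmp}

\begin{exmp}[Convexity of the $f_i$]\label{ex:cos}
Let $f_i=y$ and $g_i=\frac12(y-\cos x)^2$. Assumption~\ref{as:f} holds, each $f_i$ is linear, and $\Phi(x)=\cos x$. Both $\nabla_x\f$ and $J$ vanish at $\x=0$. Hence $\x_k=0$ for all $k$, and the optimality gap equals $2$ for every choice of parameters.
\end{exmp}

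\begin{exmp}[The logarithmic iteration count]\label{ex:log}
The strongly convex corollary of \cite{N} takes $\alpha=\OO(\delta^K)$ with $\delta<1$. As printed, it is vacuous, and it fails once B3 is weakened to \eqref{eq:local}. Indeed, for $f_i=\frac12(x-1)^2$ and $g_i=y^2/2$ we get $\bar x_K=1-(1-\alpha)^K\to0$, whereas $x^*=1$.
\end{exmp}

\begin{exmp}[The inner step size]\label{ex:beta}
Let $n=2$, $w_{11}=w_{22}=0.1$ and $g_i=y^2/2$. The condition in \cite{N} is $\beta\le1/2.3$. For $\beta=0.4$, the inner iteration matrix $W-\beta I$ has the eigenvalue $-1.2$.
\end{exmp}

\section{Conclusion}\label{sec:end}

The average iterate of DAGM performs inexact gradient descent on a smooth function that is close to the bilevel objective in value and in gradient. This view gives the convergence bounds in all three settings from five short lemmas. The errors are governed by $\alpha/(1-\sigma)$ and $\beta/(1-\sigma)$, and adding agents does not in general reduce them.

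\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of the Main Theorems}

Three further lemmas are needed. They are proved in Section~\ref{sec:aux}, together with Lemmas~\ref{lem:T} and~\ref{lem:Q}. Among the lemmas, only Lemma~\ref{lem:track}(a) uses a bound on $\nabla_xf_i$, and \eqref{eq:local} suffices for it.

\begin{lm}[Smoothness]\label{lem:smooth}
The map $Z$ is $C$-Lipschitz in $\y$ and $\tilde C$-Lipschitz in $\x$. Consequently, $\nabla\Psi$ and $\nabla\phi$ are $L$-Lipschitz.
\end{lm}

\begin{lm}[Penalty Error]\label{lem:bias}
For every $x\in\R^{d_1}$, we have $\|\yc(x)-y^*(x)\|\le\zeta(x)\omega$ and
\[
|\phi(x)-\Phi(x)|\le C_{f_y}\zeta(x)\omega,\qquad
\|\nabla\phi(x)-\nabla\Phi(x)\|\le\big(C\zeta(x)+\kappa C_{g_{xy}}C_{f_y}\big)\omega.
\]
\end{lm}

\begin{lm}[Iteration Error]\label{lem:track}
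The following hold for $0\le k<K$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $\|\z_k\|\le G$, $\|\x_k-\bar x_k\|\le r$ and $\|\x_{k+1}-\x_k\|\le2r$.
\item If every outer step has length at most $2S$, then
\[
e_k:=\|\z_k-\nabla\Psi(\x_k)\|\le t_k+2^{-(k+1)}P+4qLS.
\]
By \textnormal{(a)}, one may take $S=r$.
\end{enumerate}
\end{lm}

\noindent\textbf{A descent inequality.} Smoothness of $\phi$ and \eqref{eq:mean} give
\[
\phi(\bar x_{k+1})\le\phi(\bar x_k)-\frac\alpha2\|\nabla\phi(\bar x_k)\|^2+\frac\alpha2\|\bar z_k-\nabla\phi(\bar x_k)\|^2+\frac\alpha2(\alpha L-1)\|\bar z_k\|^2.
\]
Here $(\alpha L-1)\|\bar z_k\|^2\le\alpha^2L^2G^2\le L^2r^2$. By Lemmas~\ref{lem:smooth} and~\ref{lem:track}, and since $q\le\frac12$,
\[
\|\bar z_k-\nabla\phi(\bar x_k)\|\le\|\z_k-\nabla\Psi(\bar x_k)\|\le e_k+Lr\le t_k+2^{-(k+1)}P+3Lr.
\]
The square of a sum of three terms is at most three times the sum of their squares. Therefore
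\begin{equation}\label{eq:desc}
\phi(\bar x_{k+1})\le\phi(\bar x_k)-\frac\alpha2\|\nabla\phi(\bar x_k)\|^2+\frac{3\alpha}2\big(t_k^2+4^{-(k+1)}P^2\big)+14\alpha L^2r^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sc}}

Put $\delta_k:=\phi(\bar x_k)-\phi(x^*)$, so that $\delta_0\le\Delta$. Strong convexity gives
\[
\|\nabla\phi(\bar x_k)\|^2\ge2\mu_f\big(\phi(\bar x_k)-\min\phi\big)\ge2\mu_f\delta_k.
\]
Thus \eqref{eq:desc} is a recursion for $\delta_k$ with factor $1-\alpha\mu_f\in[0,1-\nu]$. Unrolling it yields
\[
\delta_K\le(1-\nu)^K\Big(\Delta+\frac{3\alpha}2\sum_{k<K}\frac{t_k^2+4^{-(k+1)}P^2}{(1-\nu)^{k+1}}\Big)+\frac{14L^2r^2}{\mu_f}.
\]
The sum is at most $1+P^2$, by the condition on $t_k$ and because $\nu\le\frac12$. Finally, Lemma~\ref{lem:bias} at $\bar x_K$ and $x^*$ gives $\Phi(\bar x_K)-\Phi^*\le\delta_K+2C_{f_y}\zeta_K\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:c}}

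Choose $\bu\in\{\xc,x^*\}$ with $\|\bu\|\le R$. Then $\Psi(\bu)\le\phi(x^*)$ and $\|\bu-\bar u\|\le r$. For $x^*$ this is immediate. For $\xc$ it follows from $\Psi(\xc)\le F(\xc)\le F(x^*)$ and $(I-W)\xc=-\alpha\nabla\Psi(\xc)$.

Let $R_k:=\|\bar x_k-\bar u\|$, so that $R_0\le R$ and $R_k\le R+\alpha KG$. The function $\Psi$ is convex and $G$-Lipschitz, and $\|\x_k-\bar x_{k+1}\|\le r+\alpha G\le2r$. Hence
\begin{align*}
\phi(\bar x_{k+1})-\phi(x^*)
&\le\Psi(\x_k)-\Psi(\bu)+2Gr\\
&\le\ip{\nabla\Psi(\x_k)}{\x_k-\bu}+2Gr\\
&\le\ip{\nabla\Psi(\x_k)}{\bar x_{k+1}-\bar u}+5Gr\\
&\le\ip{\bar z_k}{\bar x_{k+1}-\bar u}+e_k(R+\alpha KG)+5Gr.
\end{align*}
By \eqref{eq:mean}, the last inner product is at most $(R_k^2-R_{k+1}^2)/(2\alpha)$. Lemma~\ref{lem:track} gives $\sum_{k<K}e_k\le1+P+1=\tau$. Averaging over $k$ and using Jensen's inequality, we obtain
\[
\phi(\hat x_K)-\phi(x^*)\le\frac{R^2}{2\alpha K}+\frac{\tau R}K+\tau\alpha G+5Gr.
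\]
It remains to use $\alpha G\le r$ and Lemma~\ref{lem:bias} at $\hat x_K$ and $x^*$. \qed

\subsection{Proof of Theorem~\ref{thm:nc}}

Summing \eqref{eq:desc} and using $\phi(0)-\phi(\bar x_K)\le\Delta$ gives
\[
\frac1K\sum_{k<K}\|\nabla\phi(\bar x_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{3+P^2}K+28L^2r^2.
\]
Now apply $\|\nabla\Phi\|^2\le2\|\nabla\phi\|^2+2\|\nabla\Phi-\nabla\phi\|^2$ and Lemma~\ref{lem:bias}. \qed

\subsection{Proofs of the Corollaries}

Like $\yc$, the map $y^*$ is $\varrho$-Lipschitz. Together with B4, B5 and Lemma~\ref{lem:bias}, this gives
\begin{equation}\label{eq:apriori}
\zeta(x)\le\zeta(0)+\kappa C_{g_{xy}}\|x\|,\qquad \Delta\le\Phi(0)-\Phi^*+2C_{f_y}\zeta_K\omega.
\end{equation}
In all three corollaries $\omega\le1/\mu_g$. So $\yc(0)$, $P$ and $\nabla\Psi(0)$ are $\OO(1)$ by Lemma~\ref{lem:bias}.

\smallskip
\noindent\emph{Corollaries~\ref{cor:c} and~\ref{cor:nc}.} Here $\omega\le1/(\mu_gK)$ and $\|\bar x_k\|\le\alpha KG$. By \eqref{eq:apriori}, $\zeta_K\omega=\OO(1/K+\alpha)$ and $\Delta=\OO(1)$. With $R=\|x^*\|$, the bounds of Theorems~\ref{thm:c} and~\ref{thm:nc} become
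\[
\OO\Big(\frac1{\alpha K}+\frac\alpha{1-\sigma}\Big)\qquad\text{and}\qquad\OO\Big(\frac1{\alpha K}+\frac{\alpha^2}{(1-\sigma)^2}\Big).
\]
Substituting the stated values of $\alpha$ gives the iteration counts. \qed

\smallskip
\noindent\emph{Corollary~\ref{cor:sc}.} We first bound the iterates, using a standard fact \cite[Lemma 10]{QL}. On a $\mu$-strongly convex, $\ell$-smooth function, a gradient step of size $\alpha\le2/(\mu+\ell)$ multiplies the distance to the minimizer by at most $1-\alpha\mu$. This applies to $F$ with $\ell=L+(1-\lambda_n)/\alpha$, because $\alpha(L+\mu_f)\le1+\lambda_n$. Thus
\[
\|\x_{k+1}-\xc\|\le(1-\alpha\mu_f)\|\x_k-\xc\|+\alpha e_k.
\]
Let $S:=\max_{k\le K}\|\x_k-\xc\|$. Lemma~\ref{lem:track}(b) gives $e_k\le\eta+P+\mu_fS/2$, so
\[
S\le\|\xc\|+(\eta+P)/\mu_f+S/2.
\]
Strong convexity also gives $\|\xc\|\le\|\nabla F(0)\|/\mu_f=\|\nabla\Psi(0)\|/\mu_f$. Hence $S$ and all $\x_k$ are $\OO(1)$, and by \eqref{eq:s} below so are all $\y_k$. It follows that \eqref{eq:local} holds with $C_{f_x}=\OO(1)$, and \eqref{eq:apriori} gives $\zeta_K,\Delta=\OO(1)$. Theorem~\ref{thm:sc} now bounds the gap by $\OO((1-\alpha\mu_f)^K+\epsilon)$. This is $\OO(\epsilon)$ for $K\ge\log(1/\epsilon)/(\alpha\mu_f)$, and rescaling $\epsilon$ by a constant completes the proof. \qed

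\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

Integrating the local Hessians along a segment shows that
\begin{equation}\label{eq:mh}
\nabla_y\g(\x,\y)-\nabla_y\g(\x,\y')=\hat A(\y-\y')
\end{equation}
for a symmetric block diagonal matrix $\hat A$ with $\mu_gI\preceq\hat A\preceq L_gI$.

\subsection{Proof of Lemma~\ref{lem:T}}

Part (a) holds because $T\succeq\mu_gI$.

For (b), choose $i$ with $\|v_i\|$ largest. The $i$th equation reads $(I+\beta A_i)v_i=\sum_jw_{ij}v_j+\beta p_i$. Hence $(1+\beta\mu_g)\|v_i\|\le\|v_i\|+\beta\|p_i\|$.

For (c), the eigenvalues of $I-W$ on stacks of mean zero are at least $1-\sigma$. So $\p=\beta^{-1}(I-W)\bs$ for some $\bs$ with $\|\bs\|\le\beta\|\p\|/(1-\sigma)$. Then $\p=(T-A)\bs$, that is, $\bv=\bs-T^{-1}A\bs$. By (a), $\|\bv\|\le\kappa\|\bs\|$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}

The matrix $B$ is symmetric and diagonally dominant with nonnegative diagonal, so $0\preceq B\preceq E$. Since $E\preceq2(1-\theta)I$, we also have $E\preceq\rho(E+\beta\mu_gI)\preceq\rho D$. The spectrum of $X$ therefore lies in $[0,\rho]$. As $T^{-1}=\beta D^{-1/2}(I-X)^{-1}D^{-1/2}$, this gives
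\[
0\preceq T^{-1}-Q_U=\beta D^{-1/2}X^{U+1}(I-X)^{-1}D^{-1/2}\preceq\rho^{U+1}T^{-1}.
\]
Both claims follow from $Q_U\succeq0$ and $T^{-1}\preceq I/\mu_g$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $\p=\nabla_y\f$ and $\bv=T^{-1}\p$, and let primes denote values at a second point. Then $T'(\bv-\bv')=\p-\p'+(A'-A)\bv$. By Lemma~\ref{lem:T}(a),
\[
\|Z-Z'\|\le\|\nabla_x\f-\nabla_x\f'\|+\|(J-J')\bv\|+\varrho\big(\|\p-\p'\|+\|(A-A')\bv\|\big).
\]
By Lemma~\ref{lem:T}(b), every block of $\bv$ has norm at most $C_{f_y}/\mu_g$. Applying B1 block by block gives the constant $C$ in $\y$, and applying B2 gives $\tilde C$ in $\x$. Since $\yc$ is $\varrho$-Lipschitz, \eqref{eq:Z} gives the constant $L=\tilde C+\varrho C$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Write $y^*=y^*(x)$. By \eqref{eq:opt}, \eqref{eq:mh} and $(I-W)y^*=0$,
\[
\big(\hat A+\beta^{-1}(I-W)\big)\big(\yc(x)-y^*\big)=-\nabla_y\g(x,y^*).
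\]
The right side has mean zero, by the optimality of $y^*$. Lemma~\ref{lem:T}(c) gives the first claim. The second follows because each $f_i$ is $C_{f_y}$-Lipschitz in $y$.

For the third, evaluate $A$, $J$, $T$, $\nabla_x\f$ and $\p=\nabla_y\f$ at $(x,y^*)$. Let $v^*:=(\sum_iA_i)^{-1}\sum_ip_i$, so that $\|v^*\|\le C_{f_y}/\mu_g$. Implicit differentiation of \eqref{eq:prob} shows that $\nabla\Phi(x)$ is the mean of $\nabla_x\f-Jv^*$. Moreover,
\[
T\big(T^{-1}\p-v^*\big)=\p-Av^*.
\]
This right side again has mean zero, and its norm is at most $\kappa C_{f_y}$. By Lemma~\ref{lem:T}(c), the mean of $Z(x,y^*)$ is within $\kappa C_{g_{xy}}C_{f_y}\omega$ of $\nabla\Phi(x)$. By Lemma~\ref{lem:smooth} and the first claim, it is within $C\zeta(x)\omega$ of $\nabla\phi(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

(a) Lemma~\ref{lem:Q} gives $\|\z_k\|\le C_{f_x}+\eta=G$. Subtracting \eqref{eq:mean} from the outer update gives
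\[
\|\x_{k+1}-\bar x_{k+1}\|\le\sigma\|\x_k-\bar x_k\|+\alpha G.
\]
Since $\x_0=0$ and $\sigma r+\alpha G=r$, induction yields $\|\x_k-\bar x_k\|\le r$. Hence
\[
\|\x_{k+1}-\x_k\|\le\|(I-W)(\x_k-\bar x_k)\|+\alpha G\le(1+\sigma)r+(1-\sigma)r=2r.
\]

(b) By \eqref{eq:opt} and \eqref{eq:mh}, each inner step multiplies $\y-\yc(\x_k)$ by a symmetric matrix $W-\beta\hat A$. Its spectrum lies in $[\lambda_n-\beta L_g,\,1-\beta\mu_g]$, so its norm is at most $\gamma$. Thus $s_k:=\|\y_k-\yc(\x_k)\|$ satisfies $s_0\le q\|\y_{-1}-\yc(0)\|$, and $s_k\le q(s_{k-1}+2\varrho S)$ for $k\ge1$. Since $q\le\frac12$,
\begin{equation}\label{eq:s}
s_k\le2^{-(k+1)}\|\y_{-1}-\yc(0)\|+4q\varrho S.
\end{equation}
Lemma~\ref{lem:Q} gives $\|\z_k-Z(\x_k,\y_k)\|\le t_k$, so $e_k\le t_k+Cs_k$ by Lemma~\ref{lem:smooth}. The claim follows from \eqref{eq:s} and $\varrho C\le L$. \qed

\end{document}
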